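# Sharp Overlap Requirements for Subsampling Based Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm `SimpleSONNET` of Chakrabarty, Sengupta and Chen clusters subgraphs that share $o$ nodes and uses those nodes to match their labels. Its known error bound requires the overlap to exceed the number of mistakes made in a whole subgraph. We replace this requirement by the condition $\epsilon<\pi_*/2$, where $\epsilon$ is the error rate on a subgraph and $\pi_*$ is the average proportion of the two smallest communities. Under this condition the final error rate is asymptotically at most $\epsilon$. For overlaps that are small relative to the subgraphs, the worst-case failure probability decays in $o$ with the exact exponent $-\log\{1-2(\sqrt{\pi_*-\epsilon}-\sqrt\epsilon)^2\}$. No rule for stitching the same subgraphs has a better threshold or exponent. Without any condition on $\epsilon$ or the community sizes, the error rate is inflated by a factor of at most 3, up to a remainder. This factor is sharp for the algorithm.

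*Key words and phrases:* Community detection, divide and conquer, error exponent, label matching, minimax lower bound, subsampling.

## 1 Introduction

Many community detection algorithms are too expensive to run on a large network. Divide and conquer methods run such a *parent algorithm* on small subgraphs and stitch the outputs together. Each output is determined only up to a permutation of its labels, so the subgraphs must overlap. Overlap nodes are processed repeatedly, and it matters how many are needed.

Chakrabarty et al. (2025) proposed `SimpleSONNET`, which covers $n=o+sm$ nodes by $s$ subgraphs of size $d=o+m$ with $o$ nodes in common. Suppose that there are $K$ communities, the smallest having proportion $\pi_{\min}$. Suppose also that the parent algorithm misclassifies at most a fraction $\epsilon$ of a random subgraph with probability at least $1-\alpha$. Their main result, Theorem 2, states that if

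$$\epsilon\le\frac od\cdot\frac{\pi_{\min}}{4(1+\pi_{\min})},\tag{1.1}$$

then the final error rate is at most

$$\frac{sd}{n}\,\epsilon\quad\text{with probability at least }1-(s-1)(\omega_o+4\alpha)-s\alpha,\tag{1.2}$$

where $\omega_o=K\exp\{-o\pi_{\min}^3/(4(1+\pi_{\min})^2)\}$. This is the form used in (S2.18) and (S2.20) of their supplement, rescaled because their matrix loss counts each misclassified node twice.

Condition (1.1) guards against all $\epsilon d$ mistakes falling in the overlap, and so forces $o$ to grow with $\epsilon d$. The factor $sd/n$ then inflates the error, and (1.2) is vacuous once $s\alpha\ge1$. We remove these three restrictions without changing the algorithm (Theorems 1 and 2). We show that the resulting threshold and exponent are minimax optimal (Theorem 3), and give a sharp bound that also holds beyond the threshold (Theorems 4 and 5).

The main difficulty is that the overlap nodes are inputs to both of the clusterings being matched. The two sets of mistakes can therefore depend on each other. Lemma 2 controls this dependence for an arbitrary parent algorithm, at the scale of exponentially small probabilities.

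Section 2 gives definitions, Section 3 states the results, and Section 4 contains the proofs. Section 5 compares the results with earlier work.

## 2 Definitions and Algorithms

### 2.1 Parent Algorithm and Error Rate

Let $g:[n]\to[K]$ be the true labels, with $K\ge2$ and community proportions $\pi_1,\dots,\pi_K$. Let $\pi_*$ be any number such that

$$\pi_k+\pi_l\ge2\pi_*\quad\text{for all }k\ne l.\tag{2.1}$$

Thus $\pi_*\le1/2$, and $\pi_*=\pi_{\min}$ is always allowed. For two labelings of the same set, $\delta(h,h')$ is the fraction of nodes on which they differ, minimized over permutations of the labels.

A parent algorithm $\mathcal A$ maps each set $T$ of $d$ nodes to a possibly random labeling $\mathcal A(T):T\to[K]$. It is not told which nodes belong to the overlap, and different calls use independent randomness. For a uniformly random $T$, write $\ell=\delta(\mathcal A(T),g|_T)$ and $\bar\epsilon=\mathbb E\ell$. Throughout, $\epsilon$ and $\alpha$ satisfy

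$$\mathbb P(\ell>\epsilon)\le\alpha.\tag{2.2}$$

No network model is assumed. If the network is random, probabilities and expectations also average over it.

### 2.2 Label Matching

**Algorithm 1** `SimpleSONNET` (Chakrabarty et al., 2025)

**Input** A network with $n=o+sm$ nodes, where $s\ge2$, and a parent algorithm $\mathcal A$.

**Output** A labeling $\hat g:[n]\to[K]$.

1. Partition the nodes uniformly at random into $S_0$ of size $o$ and $S_1',\dots,S_s'$ of size $m$.
2. Run $\mathcal A$ on each $S_q=S_0\cup S_q'$.
3. For $q\ge2$, permute the labels of the $q$th output to maximize its agreement with the first output on $S_0$.
4. Return the first output on $S_1$, and the permuted $q$th output on $S_q'$ for $q\ge2$.

Step 3 is their exact matching `MatchBF`, with ties broken by a fixed ordering of the permutations. A *stitching rule* is any possibly randomized replacement for Steps 3 and 4 that uses only the partition and the $s$ outputs.

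For the analysis, let $h_q$ be the $q$th output, relabeled to agree best with $g$ on $S_q$, and let $\ell_q$ be its error rate. Up to one global permutation, $\hat g$ equals $h_1$ on $S_1$ and $\sigma_q\circ h_q$ on $S_q'$. Here $\sigma_q$ maximizes the agreement of $\sigma\circ h_q$ with $h_1$ on $S_0$. The $q$th matching is correct when $\sigma_q=\mathrm{id}$.

## 3 Theoretical Results

### 3.1 General Bound

For $0<\epsilon<\pi_*/2$, define

$$I=-\log\left\{1-2\left(\sqrt{\pi_*-\epsilon}-\sqrt\epsilon\right)^2\right\}.$$

**Theorem 1.** *Let $0<\epsilon<\pi_*/2$. For $q\ge2$, let $\omega=\mathbb P(\sigma_q\ne\mathrm{id},\ \ell_1\le\epsilon,\ \ell_q\le\epsilon)$.*

1. *For all $o$, $m$ and $s$,*
$$\omega\le K^2\exp\left\{-\tfrac29\,o\left(\sqrt{\pi_*}-\sqrt{2\epsilon}\right)^2\right\}.$$
2. *If $n\ge3d$, then*
$$\omega\le2K^2\sqrt o\,\exp\left\{-oI+6e^{2I}o^2/m\right\}.$$

**Theorem 2.** *In the setting of Theorem 1, `SimpleSONNET` satisfies*

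$$\mathbb E\,\delta(\hat g,g)\le\bar\epsilon+2\alpha+\omega.\tag{3.1}$$

*Moreover, for every $t>0$ and integer $b\ge0$, with probability at least $1-\alpha-\frac{s-1}{b+1}(\alpha+\omega)-e^{-t}$,*

$$\delta(\hat g,g)\le\min\left\{\left(\sqrt\epsilon+\sqrt{t/m}\right)^2,\ \frac{sd}{n}\epsilon\right\}+\frac{bm}{n}.\tag{3.2}$$

Taking $b=0$ and $t\to\infty$ recovers the error bound in (1.2) under a weaker condition. When (1.1) holds, the exponent in Part 1 is at least of order $o\pi_{\min}$, compared with $o\pi_{\min}^3$ in $\omega_o$. Taking $b$ proportional to $s$ removes the dependence on the number of subgraphs.

For example, consider two equal communities and $\epsilon=0.05$. Condition (1.1) requires the overlap to make up 60% of each subgraph. With $m=10^4$ and any $s\ge4$, Theorem 1 gives $\omega<4\times10^{-4}$ from only $o=25$ nodes.

### 3.2 Optimality of the Threshold and the Exponent

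For $\eta>0$, define the minimax failure probability

$$\Psi=\inf_{\text{stitching rules}}\ \sup_{g,\mathcal A}\ \mathbb P\{\delta(\hat g,g)>\epsilon+\eta\}.$$

The supremum is over all $g$ satisfying (2.1) and all $\mathcal A$ satisfying (2.2) with $\alpha=0$.

**Theorem 3.** *Fix $K$ and $\pi_*$, with $\pi_*=1/2$ if $K=2$ and $0<\pi_*<1/K$ if $K\ge3$. Fix $0<\epsilon<\pi_*$ and $0<\eta<(\pi_*-\epsilon)/4$. Suppose that $s\ge4$, $o\to\infty$ and $(o+\log s)/m\to0$.*

1. *If $\epsilon<\pi_*/2$, then $-o^{-1}\log\Psi\to I$, and `SimpleSONNET` attains this exponent.*
2. *If $\epsilon>\pi_*/2$, then $\liminf\Psi>0$.*

Thus, in this regime and below the threshold, an overlap asymptotic to $I^{-1}\log(1/\beta)$ is necessary and sufficient for a small failure probability $\beta$.

### 3.3 A Bound Without Conditions

The next result allows any error rate and arbitrarily small communities.

**Theorem 4.** *Let $\kappa=K(1/o+1/m)$. For every $g$ and $\mathcal A$, `SimpleSONNET` satisfies*

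$$\sqrt{\mathbb E\,\delta(\hat g,g)}\le\sqrt{3\bar\epsilon}+12\sqrt\kappa.$$

*For every $t>0$ and integer $b\ge0$, with probability at least $1-\alpha-\frac{s-1}{b+1}\alpha-t^{-2}$,*

$$\sqrt{\delta(\hat g,g)}\le\sqrt{3\epsilon+bm/n}+12t\sqrt\kappa.\tag{3.3}$$

The factor 3 in (3.3) cannot be lowered, and a remainder of order $K/o$ in the error rate is unavoidable.

**Theorem 5.**

1. *For every $c<3$ there are fixed $K$ and $\epsilon>0$, and instances with $o,m,s\to\infty$ and $\alpha\to0$, on which `SimpleSONNET` has $\liminf\mathbb P\{\delta(\hat g,g)>c\epsilon\}>0$.*
2. *Fix $3\le K\le o$ and $s\ge2$, and let $m\to\infty$. For any stitching rules, the worst-case expected error over instances with $\bar\epsilon=0$ has limit inferior at least $K/(64o)$.*

### 3.4 Spectral Clustering on SBM and DCBM

In the degree corrected blockmodel (DCBM), edges are independent with probabilities $\rho_n\psi_x\psi_y(P_0)_{g(x)g(y)}$. The stochastic blockmodel (SBM) has $\psi_x\equiv1$. Fix $K$, a nonsingular $P_0$ with largest entry 1, and constants $\pi_0,\psi_0>0$. Assume that $\pi_{\min}\ge\pi_0$, $\psi_x\in[\psi_0,1]$, $\psi_0^2d\rho_n\ge\log d$ and $d\to\infty$.

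Consider a subgraph of size $d$ whose community proportions are at least $\pi_0/2$. Lei and Rinaldo (2015, Corollaries 3.2 and 4.3) show that, with probability at least $1-1/d$, the error rate is $O(\epsilon_d)$, where

- $\epsilon_d=(d\rho_n)^{-1}$ for approximate $K$-means spectral clustering on the SBM;
- $\epsilon_d=(d\rho_n)^{-1/2}$ for spherical $K$-median spectral clustering on the DCBM.

**Corollary 1.** *With these parent algorithms, if $o\ge5\pi_0^{-1}\log(d\rho_n)$, then $\mathbb E\,\delta(\hat g,g)=O(\epsilon_d)$, uniformly in $s$.*

For an SBM with $d\rho_n\asymp\log d$, an overlap of order $\log\log d$ therefore suffices. Condition (1.1) asks for order $d/\log d$.

## 4 Supporting Results and Proofs

### 4.1 Proof of the general bound

We repeatedly use the fact that, given $(S_q,h_q)$, the overlap $S_0$ is a uniformly random subset of $S_q$ of size $o$.

**Lemma 1.** *A hypergeometric variable $X$ with mean $\mu$ satisfies*

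$$\mathbb Ee^{\lambda X}\le\exp\{\mu(e^\lambda-1)\},\qquad\lambda\in\mathbb R.\tag{4.1}$$

*Any variable satisfying (4.1) for $\lambda\ge0$ has $\mathbb P(X\ge x)\le\exp\{-(\sqrt x-\sqrt\mu)^2\}$ for $x\ge\mu>0$. If (4.1) holds for $\lambda\le0$, the same bound holds for $\mathbb P(X\le x)$ when $0<x\le\mu$.*

*Proof.* By Hoeffding (1963, Theorem 4), the moment generating function is at most the corresponding binomial one, which gives (4.1). For the tails, apply Markov's inequality with $e^\lambda=\sqrt{x/\mu}$ and use $\lambda\ge1-e^{-\lambda}$. □

The next lemma bounds a product involving two overlapping runs by a quantity involving a single run.

**Lemma 2 (Decoupling).** *Let $n\ge3d$. Suppose that a possibly randomized map assigns bounded nonnegative weights to the elements of each $d$-subset of $[n]$. Let $(T,T')$ be a uniformly random pair of $d$-sets with $|T\cap T'|=o$. Let $(a_x)_{x\in T}$ and $(a'_x)_{x\in T'}$ be their weights, generated with independent seeds. Then*

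$$\binom do\,\mathbb E\prod_{x\in T\cap T'}(a_x+a'_x)\le\mathbb E\exp\left\{\sum_{x\in T}\left(2a_x+\tfrac92a_x^2\right)\right\}.\tag{4.2}$$

*Proof.* Draw $d$ disjoint ordered triples of nodes uniformly at random. Let $U,V$ be independent and uniform on $\{1,2,3\}^d$. Form one set by taking element $U_i$ of the $i$th triple for each $i$, and another by taking element $V_i$. Denote the weights of these elements by $a_i$ and $a_i'$, and put

$$k_i=\begin{cases}3(a_i+a_i'),&U_i=V_i,\\ 3/2,&U_i\ne V_i.\end{cases}$$

The two sets share exactly $o$ nodes with probability $\binom do3^{-o}(2/3)^{d-o}$. Conditionally on this event, they have the law of $(T,T')$. Hence the left side of (4.2) is at most $\mathbb E\prod_ik_i$.

Condition on the triples and the seeds, so that each $a_i$ is a function of $U$ and each $a_i'$ is a function of $V$. Put $H_i=3\cdot\mathbf 1\{U_i=V_i\}-1$ and $\tilde a_i=(1-e^{-2a_i})/2\in[0,a_i]$, and define $\tilde a_i'$ likewise. Then

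$$0\le k_i\le e^{a_i+a_i'}\left\{1+H_i\left(-\tfrac12+\tfrac32\tilde a_i+\tfrac32\tilde a_i'\right)\right\}.\tag{4.3}$$

Indeed, if $H_i=2$, the right side is at least $3(\sinh a_i+\sinh a_i')$. If $H_i=-1$, it equals $\frac32\cosh(a_i-a_i')$.

Let $\chi_0=1,\chi_1,\chi_2$ be a real orthonormal basis for the uniform law on $\{1,2,3\}$. Then

$$H_i=\chi_1(U_i)\chi_1(V_i)+\chi_2(U_i)\chi_2(V_i).$$

For $Z\subseteq[d]$, let $F_Z=e^{\sum_ia_i}\prod_{i\in Z}\tilde a_i$. For $\nu\in\{0,1,2\}^d$, let $\hat F_Z(\nu)=\mathbb E_U[F_Z\prod_i\chi_{\nu_i}(U_i)]$. Define $\hat F'_Z(\nu)$ from $a'$ and $V$ in the same way. Multiplying (4.3) over $i$ and expanding gives

$$\mathbb E_{U,V}\prod_ik_i\le\sum_\nu\sum_{Z_0,Z_1,Z_2}\left(-\tfrac12\right)^{|Z_0|}\left(\tfrac32\right)^{|Z_1|+|Z_2|}\hat F_{Z_1}(\nu)\hat F'_{Z_2}(\nu),\tag{4.4}$$

where the inner sum is over disjoint sets with union $\{i:\nu_i\ne0\}$.

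The absolute value of each summand is the geometric mean of

$$2^{-|Z_0|-|Z_2|}\left(\tfrac92\right)^{|Z_1|}\hat F_{Z_1}(\nu)^2\quad\text{and}\quad2^{-|Z_0|-|Z_1|}\left(\tfrac92\right)^{|Z_2|}\hat F'_{Z_2}(\nu)^2,$$

and so is at most their arithmetic mean. For fixed $\nu$ and $Z_1$, the factors $2^{-|Z_0|-|Z_2|}$ sum to one. By Parseval's identity, the sum of the first expressions is therefore at most

$$\sum_{Z\subseteq[d]}\left(\tfrac92\right)^{|Z|}\mathbb E_UF_Z^2=\mathbb E_U\left[e^{2\sum_ia_i}\prod_i\left(1+\tfrac92\tilde a_i^2\right)\right]\le\mathbb E_U\exp\left\{\sum_i\left(2a_i+\tfrac92a_i^2\right)\right\}.$$

The second expressions obey the same bound with $a'$ in place of $a$. Averaging over the triples and seeds proves (4.2). □

**Proof of Theorem 1**

*Proof.* Condition on the network. Put $y_q(x)=\mathbf 1\{h_q(x)\ne g(x),\ \ell_q\le\epsilon\}$, so that $\sum_{x\in S_q}y_q(x)\le\epsilon d$ always.

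For $R\subseteq[K]$ with $|R|\ge2$, let $\mathcal E_R$ be the event that $\ell_1,\ell_q\le\epsilon$ and that $R$ is the set of labels moved by $\sigma_q$. Then $\omega=\sum_R\mathbb P(\mathcal E_R)$. For $x\in S_0$, define

$$\xi(x)=\mathbf 1\{\sigma_q(h_q(x))=h_1(x)\}-\mathbf 1\{h_q(x)=h_1(x)\}.$$

The choice of $\sigma_q$ gives $\sum_{x\in S_0}\xi(x)\ge0$. On $\mathcal E_R$,

$$\xi(x)=-\mathbf 1\{g(x)\in R\}\ \text{ if }y_1(x)=y_q(x)=0,\qquad\xi(x)\le1\ \text{ otherwise}.\tag{4.5}$$

*Part 1:* Let $o_k$ be the number of overlap nodes in community $k$, and let $N_q=\sum_{x\in S_0}y_q(x)$. By (4.5), $\mathcal E_R$ implies $\sum_{k\in R}o_k\le2(N_1+N_q)$.

Set $\Gamma=\sqrt{\pi_*}-\sqrt{2\epsilon}$ and $v=(\sqrt{\pi_*}-\Gamma/3)^2$. If some $\mathcal E_R$ occurs, then $o_k+o_l\le2ov$ for some $k\ne l$, or $N_1\ge ov/2$, or $N_q\ge ov/2$. Each $o_k+o_l$ is hypergeometric with mean at least $2o\pi_*$. Given its own subgraph and output, each of $N_1,N_q$ is hypergeometric with mean at most $o\epsilon$. By Lemma 1, each of these $\binom K2+2\le K^2$ events has probability at most $\exp(-2o\Gamma^2/9)$.

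*Part 2:* Set $z=\sqrt{\epsilon/(\pi_*-\epsilon)}\in(0,1)$ and

$$D=2\pi_*(1-z)-2\epsilon(z^{-1}-z)=1-e^{-I}.$$

Fix $R$ with $|R|=j$. For $x\in S_q$, define

$$u_q(x)=\tfrac12\left[1-(1-z)\mathbf 1\{g(x)\in R\}\right]+(z^{-1}-z)y_q(x).$$

On $\mathcal E_R$ we have $z^{-\xi(x)}\le u_1(x)+u_q(x)$ for $x\in S_0$. Indeed, by (4.5) there is equality when $y_1(x)=y_q(x)=0$, and otherwise the right side is at least $1/z$. Since $\prod_{x\in S_0}z^{-\xi(x)}\ge1$,

$$\mathbb P(\mathcal E_R)\le\mathbb E\prod_{x\in S_0}\{u_1(x)+u_q(x)\}.\tag{4.6}$$

As $\epsilon/z\le1/4$ and $\epsilon/z^2\le1/2$, we have

$$\sum_{x\in S_1}u_1(x)^2\le d\left(\tfrac14+\epsilon/z+\epsilon/z^2\right)\le d.$$

Also,

$$2\sum_{x\in S_1}u_1(x)\le d+2\epsilon d(z^{-1}-z)-(1-z)X,$$

where $X=|\{x\in S_1:g(x)\in R\}|$ is hypergeometric with mean at least $j\pi_*d$. For $\gamma>0$, (4.1) gives

$$\mathbb Ee^{-\gamma(1-z)X}\le\exp\{-\gamma(1-z)j\pi_*d+\gamma^2d/2\}.$$

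Apply Lemma 2 to $(S_1,S_q)$ with weights $\gamma u_1$ and $\gamma u_q$. Using (4.6) and $j\pi_*(1-z)-2\epsilon(z^{-1}-z)\ge jD/2$, we obtain

$$\binom do\gamma^o\,\mathbb P(\mathcal E_R)\le\exp\{\gamma d(1-jD/2)+5\gamma^2d\}.$$

Choose $\gamma=e^Io/d$. Then

$$\gamma d(1-jD/2)=o-o(j/2-1)(e^I-1)\le o-o(j/2-1)I.$$

The inequalities $o!\le e\sqrt o\,(o/e)^o$ and $\prod_{i<o}(1-i/d)\ge e^{-o^2/(2m)}$ give

$$\binom do\gamma^o\ge\frac{1}{e\sqrt o}\exp\left\{o+oI-\frac{o^2}{2m}\right\}.$$

Therefore

$$\mathbb P(\mathcal E_R)\le e\sqrt o\,\exp\{-joI/2+6e^{2I}o^2/m\}.$$

Put $r=Ke^{-oI/2}$. If $r>1$, the claimed bound is trivial. Otherwise, sum over $R$, using $\binom Kj\le K^j/j!$ and $e\sum_{j\ge2}r^j/j!\le e(e-2)r^2\le2r^2$. □

**Proof of Theorem 2**

*Proof.* Put $w_1=d/n$ and $w_q=m/n$ for $q\ge2$, so that $\sum_qw_q=1$. Let $Y_1=\ell_1$. For $q\ge2$, let $Y_q$ be the fraction of $S_q'$ on which $h_q\ne g$. Then $\mathbb EY_q=\bar\epsilon$ for every $q$, and

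$$\delta(\hat g,g)\le\sum_qw_qY_q+\sum_{q\ge2}w_q\mathbf 1\{\sigma_q\ne\mathrm{id}\}.$$

Since $\mathbb P(\sigma_q\ne\mathrm{id})\le2\alpha+\omega$, this proves (3.1).

Call $q\ge2$ bad if $\ell_q>\epsilon$, or if $\ell_1\le\epsilon$ and $\sigma_q\ne\mathrm{id}$. Each $q$ is bad with probability at most $\alpha+\omega$. By Markov's inequality, with probability at least $1-\alpha-\frac{s-1}{b+1}(\alpha+\omega)$, we have $\ell_1\le\epsilon$ and at most $b$ bad indices. On this event,

$$\delta(\hat g,g)\le\bar Y+\frac{bm}n,\qquad\bar Y=\sum_qw_qY_q\mathbf 1\{\ell_q\le\epsilon\}.$$

Each summand of $\bar Y$ is at most $\epsilon d/n$, so $\bar Y\le sd\epsilon/n$. Each variable $mY_q\mathbf 1\{\ell_q\le\epsilon\}$ satisfies (4.1) for $\lambda\ge0$ with $\mu=m\epsilon$. By convexity of the exponential, so does $m\bar Y$. Lemma 1 now gives $\mathbb P\{\bar Y>(\sqrt\epsilon+\sqrt{t/m})^2\}\le e^{-t}$. □

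### 4.2 Proof of optimality

**Proof of Theorem 3**

*Proof.* Below, $c$ denotes positive constants that do not depend on $o,m,s$.

*Upper bound.* Let $\epsilon<\pi_*/2$. Eventually $n\ge3d$. Theorem 2 with $b=\lfloor\eta s/2\rfloor$ and $t=cm$ bounds the failure probability of `SimpleSONNET` by $2\omega/\eta+e^{-cm}$. Since $o/m\to0$, Part 2 of Theorem 1 shows that its exponent is at least $I$.

*Construction for the lower bound.* Choose $0<\epsilon'<\epsilon$ and $p\in(\pi_*,1/K)$, or $p=1/2$ if $K=2$. Take them close enough to $\epsilon$ and $\pi_*$ that

$$\epsilon'+(p-\epsilon')/4>\epsilon+\eta,\tag{4.7}$$

and, in Part 2, that $\epsilon'>p/2$. Put $\theta=\epsilon'/(2p)<1/2$.

Assign nodes independently to communities 1 and 2 with probability $p$ each, and otherwise uniformly to the remaining communities. Write the first two labels as $\pm1$, and let $G$ be the set of nodes carrying them. Independently for each $x\in G$, draw signs $\zeta_1(x),\zeta_2(x)$ with

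$$\mathbb P(\zeta_1=-1)=\mathbb P(\zeta_2=-1)=\theta,\qquad\mathbb P(\zeta_1\ne\zeta_2)=\min(2\theta,1/2).$$

Draw one further fair sign $\tau$. Set $f_1=g\zeta_1$ and $f_2=\tau g\zeta_2$ on $G$, and $f_1=f_2=g$ elsewhere. On each call, the parent algorithm tosses a fair coin and returns the restriction of $f_1$ or $f_2$.

To enforce $\alpha=0$, let it return the truth whenever its error would exceed $\epsilon$. The probability that this occurs in any call, or that (2.1) fails, is at most $(s+K)e^{-cm}$. We may therefore analyze the unmodified experiment at an additive cost $e^{-cm}$.

Reveal the coins to the stitching rule, together with both $f_1$ and $f_2$ on $S_0$. Let $V_i$ be the set of non-overlap nodes observed through $f_i$. Let $\mathcal G$ be the event that each of $f_1,f_2$ is used at least $s/4$ times. It depends only on the coins, and $\mathbb P(\mathcal G)\ge c$.

*Reduction to testing.* Define two observable labelings $g_+$ and $g_-$. Both equal $f_1$ on $S_0\cup V_1$. On $V_2$, $g_+$ equals $f_2$, while $g_-$ equals $f_2$ with the labels $\pm1$ exchanged. Given the rule's output $\hat g$, let $\hat\tau$ minimize $\delta(\hat g,g_{\hat\tau})$.

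Conditionally on the data and $\tau$, the labels $g(x)$ for $x\notin S_0$ are independent. They equal $g_\tau(x)$ with probability $1-\theta$ on $G$, and with probability one elsewhere. Assigning any label other than $g_\tau(x)$ raises the probability of a mistake at $x$ by at least $1-2\theta$.

Fix $\beta>0$. Apply Hoeffding's inequality to the sizes $|G\cap V_i|$ and to the number of mistakes under each of the $K!$ permutations. As $o/n\to0$, outside an event of probability $e^{-cm}$ we obtain

$$\delta(\hat g,g)\ge\epsilon'+(1-2\theta)\delta(\hat g,g_\tau)-\beta,$$

and, on $\mathcal G$,

$$\delta(g_+,g_-)\ge\min_i|G\cap V_i|/n\ge p/2-\beta.$$

If $\hat\tau\ne\tau$, the triangle inequality gives $\delta(\hat g,g_\tau)\ge\delta(g_+,g_-)/2$. Since $(1-2\theta)p=p-\epsilon'$, condition (4.7) then yields $\delta(\hat g,g)>\epsilon+\eta$ for small enough $\beta$. The rule therefore fails with probability at least

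$$\mathbb P(\hat\tau\ne\tau,\ \mathcal G)-e^{-cm}.\tag{4.8}$$

*The testing error.* For $x\in S_0$, record $f_1(x)f_2(x)$ if $x\in G$, and $0$ otherwise. These $o$ variables are sufficient for $\tau$, independent of the coins, and independent and identically distributed given $\tau$.

In Part 2, $\theta>1/4$, so their law does not depend on $\tau$. Every test errs with probability $1/2$, and (4.8) is bounded away from zero.

In Part 1, they take the values $0,\tau,-\tau$ with probabilities $1-2p$, $2(p-\epsilon')$ and $2\epsilon'$. By Chernoff (1952), the Bayes error for testing $P^{\otimes o}$ against $Q^{\otimes o}$ has exponent $-\log\min_{0\le\lambda\le1}\sum_xP(x)^\lambda Q(x)^{1-\lambda}$. By symmetry and convexity, the minimum here is at $\lambda=1/2$. The exponent is thus

$$-\log\left\{1-2p+4\sqrt{\epsilon'(p-\epsilon')}\right\}.$$

The term $e^{-cm}$ in (4.8) is negligible because $o/m\to0$. Letting $\epsilon'\to\epsilon$ and $p\to\pi_*$ gives $\limsup(-o^{-1}\log\Psi)\le I$. □

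### 4.3 Proof of the bound without conditions

**Proof of Theorem 4**

*Proof.* Fix a subgraph $S_q$. Let $c_{kl}$ be the fraction of its nodes with $h_q=k$ and $g=l$. Let $\Delta_{kl}$ be the corresponding fraction in $S_q'$ minus that in $S_0$, and put $\Delta=\sum_{k\ne l}\Delta_{kl}$. The variance formula for sampling without replacement gives

$$\mathbb E(\Delta_{kl}^2\mid S_q,h_q)\le2c_{kl}\kappa/K,\qquad\mathbb E(\Delta^2\mid S_q,h_q)\le2\ell_q\kappa/K.$$

With the convention $0/0=0$, define $W_q\ge0$ by

$$W_q^2=\sum_k\frac{\Delta_{kk}^2}{c_{kk}}+\frac{\Delta^2+K\sum_{k\ne l}\Delta_{kl}^2}{\ell_q}.$$

Then $\mathbb EW_q^2\le2(2K+1)\kappa/K\le5\kappa$. The fraction of $S_0$ on which $h_q\ne g$ is $\ell_q-(m/d)\Delta$, which is at most $\ell_q+W_q\sqrt{\ell_q}$.

Now let $q\ge2$. Let $L_q^0$ and $L_q$ be the fractions of $S_0$ and of $S_q'$ on which $\sigma_q\circ h_q\ne g$. On $S_0$, the labeling $\sigma_q\circ h_q$ is at least as close to $h_1$ as $h_q$ is. Two triangle inequalities therefore give

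$$L_q^0\le2\ell_1+\ell_q+2W_1\sqrt{\ell_1}+W_q\sqrt{\ell_q}.\tag{4.9}$$

If $R$ is the set of labels moved by $\sigma_q$, the Cauchy–Schwarz inequality gives

$$L_q-L_q^0=\Delta+\sum_{k\in R}\left(\Delta_{kk}-\Delta_{k\sigma_q(k)}\right)\le W_q\Big(2\ell_q+\sum_{k\in R}c_{kk}\Big)^{1/2}.\tag{4.10}$$

Every node counted in $\sum_{k\in R}c_{kk}$ is misclassified by $\sigma_q\circ h_q$. This sum is thus at most $\max(L_q^0,L_q)$.

Suppose that $L_q>2\ell_1+\ell_q$. Using (4.9), and also (4.10) when $L_q>L_q^0$, we get $L_q\le2\ell_1+\ell_q+(2W_1+3W_q)\sqrt{L_q}$. Hence, in all cases,

$$\sqrt{L_q}\le\sqrt{2\ell_1+\ell_q}+2W_1+3W_q.$$

With the weights from the proof of Theorem 2, $\delta(\hat g,g)\le w_1\ell_1+\sum_{q\ge2}w_qL_q$. Minkowski's inequality yields

$$\sqrt{\delta(\hat g,g)}\le\Big(2\ell_1+\sum_qw_q\ell_q\Big)^{1/2}+\Xi,\qquad\Xi^2=\sum_{q\ge2}w_q(2W_1+3W_q)^2,$$

and $\mathbb E\Xi^2\le125\kappa$. Taking $L^2$ norms proves the first claim.

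For (3.3), apply Markov's inequality to $\Xi^2$ and to the number of indices $q\ge2$ with $\ell_q>\epsilon$, and exclude the event $\ell_1>\epsilon$. □

**Proof of Theorem 5**

*Proof. Part 1:* Fix a small $p>0$ and a large integer $M$, and let $K=2M$. Take communities $A_i$ and $B_i$, for $i\le M$, with limiting proportions $3/(4M)$ and $1/(4M)$. Fix subsets $A_i'\subset A_i$ with limiting proportion $(1+p)/(4M)$.

With probability $p$, the parent algorithm returns the $M$ merged clusters $A_i\cup B_i$. Otherwise it returns the $2M$ clusters $A_i'\cup B_i$ and $A_i\setminus A_i'$. In both cases it names the clusters by distinct, uniformly random labels. Let $o=m\to\infty$ and $s\to\infty$. Then (2.2) holds with $\epsilon=(1+2p)/4$ and $\alpha\to0$.

Condition on the first output being merged, which has probability $p$. With probability tending to one, $A_i'\cup B_i$ has more overlap nodes than $A_i\setminus A_i'$ for every $i$. In each unmerged output, $A_i'\cup B_i$ then receives the label of $A_i\cup B_i$. The remaining clusters receive the $M$ labels unused by the first output. Since their original names were random, they receive these labels in a uniformly random order, independently across subgraphs.

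By the law of large numbers, each unused label ends up on at most $n/(2M^2)$ nodes of any one community. Each of the other labels ends up on at most $n(1+4p)/(4M)$ nodes of any one community. Both statements hold with conditional probability tending to one, and together they imply

$$\delta(\hat g,g)\ge\frac34-p-\frac1{2M}.$$

This exceeds $c\epsilon$ when $p$ is small and $M$ is large.

*Part 2:* Form $J=\lfloor(K-1)/2\rfloor\ge K/4$ pairs of communities. Assign each node independently to each of these communities with probability $1/(4o)$, and otherwise to the remaining communities. The parent algorithm returns the truth, after exchanging the labels within each pair according to independent fair coins. Thus $\bar\epsilon=0$.

A given pair is absent from $S_0$ with probability $(1-1/(2o))^o\ge1/2$. Its nodes can then be grouped into asymptotically $n/(4o)$ disjoint couples, each with its members in different parts $S_q'$. Given the data, the two members belong to the same community with probability $1/2$.

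Any rule therefore gets this relation wrong with probability $1/2$. When it does, at least one member is misclassified under every permutation. The limiting expected error is at least $J\cdot\frac12\cdot\frac1{4o}\cdot\frac12\ge K/(64o)$. □

### 4.4 Proof of the bound for spectral clustering

**Proof of Corollary 1**

*Proof.* By Lemma 1, a random subgraph has all community proportions at least $\pi_0/2$, except with probability exponentially small in $d$. The bounds of Lei and Rinaldo then give (2.2) with $\epsilon=O(\epsilon_d)$ and $\alpha=O(1/d)$. Hence $\bar\epsilon\le\epsilon+\alpha=O(\epsilon_d)$.

Take $\pi_*=\pi_0$. Since $\epsilon\to0$, Part 1 of Theorem 1 eventually gives $\omega\le K^2e^{-o\pi_0/5}\le K^2/(d\rho_n)$. The result follows from (3.1). □

## 5 Comparison with Other Divide and Conquer Methods

Apart from (1.2), the closest model-free guarantees are those of Mukherjee et al. (2021). Their method `GALE` matches labels on the intersections of independently sampled subgraphs. Its error bound assumes at least of order $(n/d)\log n$ subgraphs and a parent error rate at most of order $\pi_{\min}d/n$. Like (1.1), this makes the number of mistakes in a subgraph smaller than the overlap. Their method `PACE` avoids matching by estimating the co-membership matrix, but needs at least of order $(n/d)^2$ random subgraphs to cover the node pairs. Theorems 2 and 4 allow constant error rates with about $n/d$ subgraphs.

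Zhou and Amini (2020) match labels in a bipartite blockmodel by observing that a random sub-block inherits the error rate of the block containing it. The same idea underlies Part 1 of Theorem 1. It treats the two runs separately, whereas the exponent $I$ comes from the joint bound in Lemma 2. The product representation in that lemma is inspired by random partition arguments for set disjointness (Razborov, 1992). Its purpose resembles that of the de Finetti theorem of Brandão and Harrow (2013) for non-signaling distributions, whose approximation error is additive.

Bhadra et al. (2025) cluster one subgraph and assign the remaining nodes from their edges. Under the SBM and DCBM, this can be more accurate than the parent algorithm. Our lower bounds do not cover such methods. They concern worst-case parent algorithms and rules that see only the outputs from a single partition, so they also do not cover the repetition step of `SONNET`. The exact exponent when $o$ and $m$ are of the same order remains open, as does the best constant in the expectation bound of Theorem 4.
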